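\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\RW}{\mathbb{R}_W(d,\mathcal{A})}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Lossy Compression Bound on Sample Complexity via a Single Fixed Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the finite blocklength lower bound on sample complexity stated by Sugiyama and Uchida, who model sampling as encoding and learning as decoding.
Under their assumptions, one fixed training dataset meets the expected distortion target at all large blocklengths.
The tilted information of the block is therefore bounded in absolute mean, and the theorem follows from the ordinary central limit theorem.
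The proof covers every excess distortion probability and improves the remainder from $O(\log k/k)$ to $O(1/k)$.
It also shows that the bound becomes trivial for large $k$, because its correction term cancels the other terms.
For moderate $k$, we add a separate short argument with explicit constants.
\end{abstract}

\section{Introduction}

A basic question of learning theory is how much data a given algorithm needs.
Stability \cite{bousquet} and mutual information \cite{xu} give sufficient sample sizes, while analogies with lossy compression also give necessary ones \cite{nokleby,jeon}.
Sugiyama and Uchida \cite{su} brought finite blocklength analysis \cite{kv12} into the latter approach.
In their model, a sampling strategy collects data from $k$ random regions, and a fixed randomized algorithm $\A$ learns from the data.
Their main result, Theorem~4.5 (stated in full as Theorem~B.1), is\footnote{All references to \cite{su} are to the version whose bound contains $\Delta_k$.}
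\begin{equation}
R(k,d,\epsilon,\A)\ \ge\ R(d,\A)+\sqrt{\frac{V(d,\A)}{k}}\,Q^{-1}(\epsilon)+\Delta_k(d,\epsilon)+O\Big(\frac{\log k}{k}\Big).
\label{eq:target}
\end{equation}
The left side is proportional to the sample complexity.
The correction $\Delta_k$ compares learning one hypothesis for all regions with learning one for each region.

The proof in \cite{su}, the only one we know of, first derives a rate-distortion coding theorem and a one-shot converse.
It then combines Cantelli's inequality, the Berry--Esseen theorem, two approximations of $Q^{-1}$, and an optimization over an auxiliary parameter.
In this paper, we estimate the right side of \eqref{eq:target} directly.

Our first contribution is a proof of \eqref{eq:target} that needs none of these steps.
The same hypothesis is evaluated on all $k$ regions, so its distortion approaches its population risk.
Hence a dataset of small risk serves almost every long block.
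This observation, the Gibbs form of an optimal kernel (which we prove), and the central limit theorem give the result for all $\epsilon\in(0,1)$.

Our second contribution is to clarify the content of the bound.
For a fixed learning problem, its three explicit terms sum to at most $O(1/k)$, so it can be informative only at moderate $k$.
For that regime, we give a second argument whose remainder involves only $\epsilon$ and two moments of the tilted information.
This supplement is not needed to prove \eqref{eq:target}.

\section{Preliminaries}

\textbf{Machine Learning Process.}
We use the model of \cite{su}.
The data distribution is a countable mixture $\sum_{w\in\mathcal W}P_W(w)P^*_{\bm XY|W=w}$, and a block $W^k=(W_1,\dots,W_k)$ is drawn i.i.d.\ from $P_W$.
A sample occupies $b$ bits, so samples lie in a set $\Omega$ with $|\Omega|\le2^b$.
A dataset is an element of $\mathcal T=\bigcup_{n\ge1}\Omega^n$.
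It is \emph{obtainable} from $w^k$ if each of its samples lies in the support of some $P^*_{\bm XY|W=w_i}$, and $\mathcal T(w^k)$ denotes the set of such datasets.
A \emph{sampling strategy} is a kernel $P_{T|W^k}$ supported on $\mathcal T(w^k)$.
The algorithm $\A$ is a fixed kernel from datasets $T$ to hypotheses $H$.

\textbf{Distortion.}
The error of $h$ on region $w$ is $\dist(w;h)\ge0$, and $\dist(w^k;h)=\frac1k\sum_i\dist(w_i;h)$.
Averaging over the randomness of $\A$, we write
\[
\rho(w^k,t)=\E[\dist(w^k;\A(t))]=\frac1k\sum_{i=1}^k\rho(w_i,t),
\qquad r(t)=\E[\rho(W,t)].
\]

\textbf{Global and Local Schemes.}
The \emph{global} scheme draws one dataset from $W^k$ and learns one hypothesis.
The \emph{local} scheme draws $T_i$ from $W_i$ and learns $H_i=\A(T_i)$ independently for each $i$.
Its distortion is $\frac1k\sum_i\dist(W_i;H_i)$.

\section{Theoretical Analysis}
\label{sec:analysis}

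\paragraph{Notation}
Let $\phi$ and $Q$ be the standard normal density and upper tail, and put $z=Q^{-1}(\epsilon)$.
Logarithms are natural; the same proofs work in bits with $e$ replaced by $2$.

\subsection{Definition of Key Concepts}

\paragraph{Minimum Rates}
The rate $R(k,d,\epsilon,\A)$ is the least $bn/k$ such that some strategy with $n$ samples satisfies $\Prob[\dist(W^k;H)>d]\le\epsilon$.
Requiring $\E[\dist(W^k;H)]\le d$ instead defines $R(k,d,\A)$, and $R(d,\A)=\limsup_kR(k,d,\A)$.
For the local scheme, $\bar R(k,d,\A)$ is $b/k$ times the least total sample budget that achieves expected distortion at most $d$.

\paragraph{Rate-Distortion Function}
Taking the infimum over sampling strategies, let
\[
\mathbb R_k(d)=\inf\{\mathbb I(W^k;T):\E[\rho(W^k,T)]\le d\},\qquad \RW=\mathbb R_1(d).
\]
The function $\mathbb R_k$ is non-increasing.
It is convex because strategies can be mixed and mutual information is convex in the kernel.
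Put $d_{\min}=\inf\{d:\mathbb R_1(d)<\infty\}$ and $d_{\max}=\sup\{d:\mathbb R_1(d)>0\}$.

\paragraph{Tilted Information}
Let $P_k^*$ attain $\mathbb R_k(d)$, let $q_k^*$ be its output distribution, and let $\Lambda_k=-\mathbb R_k'(d)\ge0$.
Define
\begin{equation}
\jmath_k(w^k,t,h)=\log\frac{P_k^*(t|w^k)}{q_k^*(t)}+\Lambda_k\big(\dist(w^k;h)-d\big).
\label{eq:tilted}
\end{equation}
In \cite{su}, $\jmath_1$, $\jmath_k$ and $\Lambda_k$ are written $\jmath_W$, $\jmath_{\rm glob}$ and $k\lambda^{*\rm glob}_\A(d)$.
When $q_k^*(t)=0$, the ratio is evaluated by its Gibbs formula \eqref{eq:gibbs}, the formula also used in Appendix~F.1 of \cite{su}.

Run both schemes on the same block, independently given $W^k$.
The local scheme uses $P_1^*$, and the global scheme uses a strategy attaining $R(k,d,\epsilon,\A)$.
Set
\begin{gather*}
G=\jmath_k(W^k,T,H),\qquad L=\sum_{i=1}^k\jmath_1(W_i,T_i,H_i),\\
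V=V(d,\A)=\mathrm{Var}\big(\jmath_1(W_1,T_1,H_1)\big),\qquad
\mu_\Delta=\E[G-L],\qquad V_\Delta=\mathrm{Var}(G-L).
\end{gather*}
The correction in \eqref{eq:target} is
\begin{equation}
\Delta_k(d,\epsilon)=\frac{\mu_\Delta}{k}-\frac{3}{2k^{5/6}}\bigg(\frac{2V_\Delta\sqrt V}{\phi(z)}\bigg)^{1/3}.
\label{eq:delta}
\end{equation}

\paragraph{Assumptions}
As in \cite{su}, the statement presupposes that the optimizers, derivatives and moments above exist, and it assumes the following.
\begin{itemize}
\item[(I)] $0\le\dist\le D$ for some finite $D$.
\item[(II)] $R(\cdot,\A)\le\limsup_k\bar R(k,\cdot,\A)$, as functions of the distortion level.
\item[(III)] $d_{\min}$ is finite.
\item[(IV)] $P_1^*$ has expected distortion exactly $d$.
\item[(V)] $d\in(d_{\min},d_{\max})$ and $\epsilon\in(0,1)$.
\item[(VI)] $\jmath_1(W_1,T_1,H_1)$ has a finite absolute third moment.
\end{itemize}
By (IV), $L$ is a sum of $k$ i.i.d.\ variables with mean $\RW$ and variance $V$.

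\subsection{Lower Bound of Sample Complexity}

We prepare two lemmas, both under Assumptions (I)--(VI).
The first says that the number of samples needed does not grow with $k$.
Its proof is in Appendix~\ref{app:fixed}.

\begin{lemma}
\label{lem:fixed}
There are $d_1\in(d_{\min},d)$ and an integer $m$ such that, for all large $k$, some strategy with $m$ samples has expected distortion at most $d_1$.
In particular, $R(d,\A)=0$, and $\mathbb R_k(d_1)\le bm$ for all large $k$.
\end{lemma}

By convexity, this controls both the value and the slope of $\mathbb R_k$ at $d$.
These two numbers in turn control the global tilted information, as shown in Appendix~\ref{app:bounded}.

\begin{lemma}
\label{lem:bounded}
Let $C=bm(D+2d)/(d-d_1)$.
For all large $k$, we have $\E|G|\le C$, whichever sampling strategy generates $T$.
\end{lemma}

Thus $G-L$ behaves like $-L$, which suffices to estimate both parts of $\Delta_k$.
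Appendix~\ref{app:main} carries this out and obtains the main theorem.

\begin{theorem}
\label{thm:main}
Under Assumptions (I)--(VI), for any $\A$, $d\in(d_{\min},d_{\max})$ and $\epsilon\in(0,1)$, there is a constant $C'$ such that, for every $k\ge1$,
\begin{equation}
R(k,d,\epsilon,\A)\ \ge\ R(d,\A)+\sqrt{\frac Vk}\,Q^{-1}(\epsilon)+\Delta_k(d,\epsilon)-\frac{C'}{k}.
\label{eq:main}
\end{equation}
The same holds with $\RW$ in place of $R(d,\A)$.
In fact, for all $k$ beyond a threshold independent of $\epsilon$,
\begin{equation}
\RW+\sqrt{\frac Vk}\,Q^{-1}(\epsilon)+\Delta_k(d,\epsilon)\ \le\ \frac Ck-\frac12\sqrt{\frac Vk}.
\label{eq:cancel}
\end{equation}
\end{theorem}

\textbf{Interpretation of $\Delta_k$:}
The first part of \eqref{eq:delta} cancels $\RW$ up to $O(1/k)$, and the second part outweighs the dispersion term.
When $V>0$, the lower bound is therefore eventually negative.

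\textbf{Interpretation of the Leading Term:}
Theorem~4.2 of \cite{su} asserts that $R(d,\A)=\RW$.
Lemma~\ref{lem:fixed} shows that this identity fails on $(d_{\min},d_{\max})$, and Appendix~\ref{app:example} gives a concrete example.
We do not use the identity, and Theorem~\ref{thm:main} holds with either quantity as its leading term.

\subsection{Lower Bound with Explicit Constants}

The constant $C'$ may be large, since it depends on the size $m$ of a good dataset.
The next bound has no such dependence.
Its proof is in Appendix~\ref{app:explicit}.

\begin{theorem}
\label{thm:explicit}
Assume (I) and (III)--(VI), and let $V>0$.
Put $B=\E|\jmath_1-\E\jmath_1|^3/V^{3/2}$ and $p_0=\big(V_\Delta\phi(z)^2/(4kV)\big)^{1/3}$.
If $p_0+2B/\sqrt k\le1-2\epsilon$, then
\[
R(k,d,\epsilon,\A)\ \ge\ \RW+\sqrt{\frac Vk}\,Q^{-1}(\epsilon)+\Delta_k(d,\epsilon)-\frac{\log k}{2k}-\frac{2B\sqrt V}{k\,\phi(z)}.
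\]
\end{theorem}

A condition of this kind is implicit in Appendix~E.3 of \cite{su}.
That argument applies the convexity of $Q^{-1}$ on $(0,\frac12)$ at the point $\epsilon+k^{-1/2}+p_0/(1+p_0)$, which requires $\epsilon<\frac12$ and $p_0\le\frac{1-2\epsilon}{1+2\epsilon}$.
Our condition includes this range as soon as $B/\sqrt k\le\frac{\epsilon(1-2\epsilon)}{1+2\epsilon}$.
Theorem~\ref{thm:main} needs no such condition.

\section{Related Work}

The model, the inequality \eqref{eq:target} and the coupling of the two schemes are due to Sugiyama and Uchida \cite{su}, who adapt converses of Kostina and Verd\'u \cite{kv12,kv16}.
A companion paper \cite{su2} takes the same approach to pool-based active learning.
While these works pass through a converse for codes, our main proof uses only that the minimum rate is nonnegative.

The closest precedent for Lemma~\ref{lem:fixed} is the work of Varshney and Goyal \cite{vg}.
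They show that, for many sources, zero rate suffices asymptotically when the distortion ignores the order of the symbols.
A single hypothesis likewise sees a block only through its empirical distribution.
Our lemma applies this idea to a fixed decoder and to datasets that must be obtainable.

The Gibbs form and the optimality condition used below are classical \cite{blahut,csiszar}.
We derive them here because obtainability restricts the kernels.
The Gibbs form is also used in \cite{su}, to obtain $\mu_\Delta=O(k)$ and $V_\Delta=O(k^2)$.
The proof of Theorem~\ref{thm:explicit} conditions on an event of success, an idea from the strong converses of Gu and Effros \cite{gu} and Tyagi and Watanabe \cite{tw}.
Its parameter $\nu$ is the one chosen in \cite{su}.

\section{Conclusion}

We proved the sample complexity bound of \cite{su} for every $\epsilon\in(0,1)$, with remainder $O(1/k)$, by showing that one fixed dataset serves almost every long block.
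The proof also shows that the bound carries no information as $k\to\infty$ for a fixed problem.
Its use lies at moderate blocklengths, where Theorem~\ref{thm:explicit} supplies explicit constants.

\appendix

\section{Proof of Section~\ref{sec:analysis}}

Appendices~\ref{app:fixed}--\ref{app:main} contain the entire proof of the main theorem.

\subsection{Proof of Lemma~\ref{lem:fixed}}
\label{app:fixed}

\begin{proof}
Fix $d_{\min}<d_0<d_1<d$.
Some strategy for one region has expected distortion below $d_0$.
By (I), this remains true when its outputs are truncated to a sufficiently large length $N$.
Hence $\bar R(k,d_0,\A)\le bN$, and (II) gives $R(d_0,\A)<\infty$.
So, for all large $k$, some global strategy has $\E[\rho(W^k,T)]\le d_0$.

Let $\widehat P_k$ be the empirical distribution of $W^k$.
By the law of large numbers and dominated convergence,\footnote{Countability of $\mathcal W$ is needed only here, and for the two distortion measures of \cite{su} it can be dropped. They have $\rho(w,t)=\sum_{\bm x}P^*(\bm x|w)g_t(\bm x)$ with $g_t\ge0$ and finitely many $\bm x$. The supremum in \eqref{eq:lln} is then at most $D\max_{\bm x}|\frac1k\sum_iP^*(\bm x|W_i)/P^*(\bm x)-1|$, where $\bm x$ ranges over the support of $P^*_{\bm X}$, and this tends to $0$ in mean.}
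\begin{equation}
\E\sup_t|\rho(W^k,t)-r(t)|\ \le\ D\sum_w\E\big(P_W(w)-\widehat P_k(w)\big)_+\ \longrightarrow\ 0.
\label{eq:lln}
\end{equation}
Thus $\E[r(T)]<d_1$ for some $k$, and some dataset $t_0$ that is output with positive probability has $r(t_0)<d_1$.
Let $m$ be its size.
Each of its $m$ samples is obtainable from a single $W$ with positive probability, so $\Prob[t_0\notin\mathcal T(W^k)]\to0$.

Now output $t_0$ whenever it is obtainable, and $m$ copies of any obtainable sample otherwise.
The expected distortion is at most $r(t_0)+D\,\Prob[t_0\notin\mathcal T(W^k)]$, which is at most $d_1$ for large $k$.
This strategy has rate $bm/k\to0$ and satisfies $\mathbb I(W^k;T)\le\log|\Omega^m|\le bm$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bounded}}
\label{app:bounded}

\begin{proof}
We drop the subscript $k$ from $\Lambda_k$, $P_k^*$ and $q_k^*$.
Convexity gives
\begin{equation}
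\mathbb R_k(x)+\Lambda x\ \ge\ \mathbb R_k(d)+\Lambda d\qquad\text{for all }x.
\label{eq:tangent}
\end{equation}
For a distribution $q$ with $q(\mathcal T(W^k))>0$ almost surely, such as $q^*$, define a strategy $P_q$ by
\[
P_q(t|w^k)=\frac{q(t)e^{-\Lambda\rho(w^k,t)}}{Z_q(w^k)}\quad(t\in\mathcal T(w^k)),\qquad
Z_q(w^k)=\sum_{t\in\mathcal T(w^k)}q(t)e^{-\Lambda\rho(w^k,t)}\le1.
\]
For any strategy $P$, with divergences taken conditionally on $W^k$,
\[
\E\,\KL(P\|q)+\Lambda\,\E_P[\rho]=\E\,\KL(P\|P_q)+\E[-\log Z_q].
\]
The left side is at least $\mathbb I_P(W^k;T)+\Lambda\E_P[\rho]$, and hence at least $\mathbb R_k(d)+\Lambda d$ by \eqref{eq:tangent}.
Taking $P=P_q$ yields
\begin{equation}
\E[-\log Z_q]\ \ge\ \mathbb R_k(d)+\Lambda d.
\label{eq:dual}
\end{equation}
For $(P,q)=(P^*,q^*)$, the same left side is at most $\mathbb R_k(d)+\Lambda d$.
Therefore $q^*$ attains equality in \eqref{eq:dual}, and $P^*=P_{q^*}$.
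With $Z=Z_{q^*}$, this is the Gibbs formula
\begin{equation}
\log\frac{P^*(t|w^k)}{q^*(t)}=-\log Z(w^k)-\Lambda\rho(w^k,t)\qquad(t\in\mathcal T(w^k)).
\label{eq:gibbs}
\end{equation}

By \eqref{eq:tilted} and \eqref{eq:gibbs}, $|G|\le-\log Z(W^k)+\Lambda(D+d)$, a bound that does not involve $T$.
Hence $\E|G|\le\mathbb R_k(d)+\Lambda(D+2d)$.
For large $k$, Lemma~\ref{lem:fixed} and \eqref{eq:tangent} at $x=d_1$ give $\mathbb R_k(d)+\Lambda(d-d_1)\le bm$.
Multiplying by $(D+2d)/(d-d_1)\ge1$ shows that $\E|G|\le C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
For large $k$, Lemma~\ref{lem:bounded} gives
\[
\mu_\Delta\le C-k\,\RW,\qquad
\sqrt{V_\Delta}\ \ge\ \E|G-L-\mu_\Delta|\ \ge\ \E|L-\E L|-2C.
\]
By the central limit theorem and Fatou's lemma, $\liminf_k\E|L-\E L|/\sqrt k\ge\sqrt{2V/\pi}$.
Since $2/\pi>1/2$, we have $2V_\Delta\ge kV$ beyond a threshold independent of $\epsilon$; this is trivial if $V=0$.
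Substituting into \eqref{eq:delta},
\[
\RW+\sqrt{\frac Vk}\,z+\Delta_k(d,\epsilon)\ \le\ \frac Ck+\sqrt{\frac Vk}\Big(z-\frac32\phi(z)^{-1/3}\Big).
\]
The function $z^3\phi(z)$ is largest at $z=\sqrt3$, where it is below $1$.
Thus $z\le\phi(z)^{-1/3}$ for all real $z$, and the bracket is at most $-\frac12\phi(z)^{-1/3}\le-\frac12$.
This proves \eqref{eq:cancel}.

Since $R(k,d,\epsilon,\A)\ge0$ and $R(d,\A)=0\le\RW$, both forms of \eqref{eq:main} follow for large $k$ with $C'=C$.
Enlarging $C'$ covers the finitely many remaining $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}
\label{app:explicit}

Here we use the Berry--Esseen theorem with constant at most $1$ \cite{beek}.
It states that a sum $L$ of $k$ i.i.d.\ variables with variance $V>0$ and third absolute central moment $BV^{3/2}$ satisfies $|\Prob[L-\E L\ge x\sqrt{kV}]-Q(x)|\le B/\sqrt k$ for every real $x$.

\begin{proof}
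The derivation of \eqref{eq:dual} and \eqref{eq:gibbs} holds for every $k$ and does not use (II).
Let $f_t=\mathbf 1[t\in\mathcal T(W^k)]\,e^{-\Lambda\rho(W^k,t)}/Z(W^k)$.
Since $q^*$ attains equality in \eqref{eq:dual}, the choice $q=(1-\theta)q^*+\theta\delta_t$ gives $\E\log(1-\theta+\theta f_t)\le0$.
Dividing by $\theta$ and letting $\theta\downarrow0$, monotone convergence yields $\E f_t\le1$.
For the global strategy with $bn=kR(k,d,\epsilon,\A)$, it follows that
\begin{equation}
\E\big[e^G\,\mathbf 1[\dist(W^k;H)\le d]\big]\ \le\ \sum_{t\in\Omega^n}\E f_t\ \le\ e^{bn}.
\label{eq:count}
\end{equation}

Put $s=\sqrt{kV}$, $\beta=B/\sqrt k$, $p=p_0+\beta$ and $a=(p+\beta)/\phi(z)$.
The hypothesis says that $p+\beta\le1-2\epsilon$, so $z>0$.
Since $\phi\ge\phi(z)$ on $[-z,z]$,
\[
Q(z-a)\ \ge\ \min\{\epsilon+a\phi(z),\,1-\epsilon\}=\epsilon+p+\beta.
\]
By the Berry--Esseen theorem, the event $F=\{L\ge\E L+s(z-a),\ \dist(W^k;H)\le d\}$ has probability at least $p$.
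Applying \eqref{eq:count} with Jensen's inequality, and then the Cauchy--Schwarz inequality to $G-L-\mu_\Delta$, we get
\[
bn+\log\frac1p\ \ge\ \E[G\mid F]\ \ge\ k\,\RW+s(z-a)+\mu_\Delta-\sqrt{V_\Delta/p}.
\]
Let $\nu=(2V_\Delta s/\phi(z))^{1/3}$, so that $k\Delta_k=\mu_\Delta-\frac32\nu$ and $V_\Delta=p_0\nu^2$.
Then $\sqrt{V_\Delta/p}\le\nu$ and $sa=\nu/2+2B\sqrt V/\phi(z)$.
Also $\log(1/p)\le\frac12\log k$, because $B\ge1$.
Dividing by $k$ completes the proof.
\end{proof}

\section{Relationship between $R(d,\A)$ and $\RW$}
\label{app:example}

Let $W$ be uniform on $\{1,2\}$, let the input given $W=w$ be uniform on $\{0,w\}$, and let the label always be $1$.
The hypotheses are the two constant binary classifiers, with the zero-one loss.
The algorithm returns the correct classifier if the dataset contains a nonzero input, and chooses by a fair coin otherwise.

Suppose a strategy for one region includes a nonzero input with probability $\alpha$.
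Its expected distortion is $(1-\alpha)/2$.
Such an input reveals $W$, so $\mathbb I(W;T)\ge\alpha\log2$.
Equality holds if the strategy requests the single input $W$ with probability $\alpha$, and $0$ otherwise.
Hence $\RW=(1-2d)\log2$ for $0\le d\le\frac12$.

In the global scheme, one sample with input $W_1$ gives zero distortion, so $R(d,\A)=0$.
For $0<d<\frac12$, Assumptions (I)--(VI) hold and the two functions differ.
The step that fails in Appendix~E.1 of \cite{su} treats the conditional law of $T$ given $W_i$ as a strategy for one region, although $T$ need not be obtainable from $W_i$ alone.

\section{Limitation}

The constant in Theorem~\ref{thm:main} depends on the learning problem, $d$ and $\epsilon$, which are fixed in \eqref{eq:target}.
We claim a remainder depending only on $k$, $\epsilon$, $V$ and $B$ just in the range of Theorem~\ref{thm:explicit}.
We make no claim about the generalization error bound in Theorem~4.6 of \cite{su}, whose derivation inverts $R(d,\A)$ using the identity discussed in Appendix~\ref{app:example}.

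\end{document}
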